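# Learning Norm-Bounded Nonlinear Graph Neural Networks via Subsampling: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Convolutional Network (GCN) on a dense graph with $n$ nodes uses $n^2$ matrix entries in each round of message passing. We ask how many of them must be observed to train the network when it is deep and nonlinear and messages can cancel. We fix the number of rounds $L\ge2$, the width and the additive accuracy. We assume bounded features and bounded spectral norms for the propagation and weight matrices.

For every Lipschitz activation vanishing at zero, we show that $n^2/(\log^{(L-1)}n)^{1-o(1)}$ entries suffice for the squared, logistic and hinge losses, where $\log^{(k)}$ is the $k$-fold iterated logarithm. If the activation is also nondecreasing and nonlinear, as ReLU and tanh are, and the accuracy is a small enough constant, then every adaptive algorithm needs $n^2/(\log^{(L-1)}n)^{1+o(1)}$ entries. This lower bound already holds for centered, rescaled adjacency matrices of unweighted graphs. The best worst-case saving is therefore about $\log n$ for two rounds, $\log\log n$ for three, and so on. Our results count observations, and the algorithm is not computationally efficient.

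## 1 Introduction

Graph Neural Networks learn from relational data by alternating aggregation over neighbors with a nonlinearity at each node. Aggregation is expensive on large graphs, and in social and biological networks the edges may be costly to measure. Both problems are commonly addressed by subsampling the graph [3, 4].

Shin, Shomorony and Zhao [1] asked how many adjacency entries are needed for training. For one linear round, they state a relative-error guarantee using $O(nd\varepsilon^{-2}\log n)$ entries. It assumes that every aggregated feature is of order $n$, so that messages do not cancel. They suggest that deeper linear networks can be treated layer by layer, and they leave nonlinear networks and node classification open. What can subsampling achieve for these models, without an assumption that prevents cancellation?

We consider the GCN [2] with $L$ rounds and width $d$:

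$$H^{(0)}=X,\qquad Z^{(t)}=PH^{(t-1)}W^{(t)},\qquad H^{(t)}=\sigma(Z^{(t)}),\qquad t=1,\dots,L. \tag{1}$$

Here $X\in\mathbb R^{n\times d}$ holds the features. The propagation matrix $P\in\mathbb R^{n\times n}$ is a rescaled, and possibly centered, adjacency matrix. The weights $W=(W^{(1)},\dots,W^{(L)},\mathbf w)$ consist of $d\times d$ matrices and a readout vector, and the training loss is

$$\mathcal L(W)=\frac1n\sum_{i=1}^n\ell_i\big([H^{(L)}\mathbf w]_i\big). \tag{2}$$

The learner knows $X$ and the losses $\ell_i$, which encode the labels. It observes $P$ by querying entries.

**Assumption 1.** We have $\|P\|\le1$ and $|X_{ij}|\le1$. Weights are admissible if $\|W^{(t)}\|,\|\mathbf w\|\le R$, where $R\ge1$. The activation is 1-Lipschitz with $\sigma(0)=0$. The losses satisfy $|\ell_i(a)-\ell_i(a')|\le C_\ell(1+|a|+|a'|)|a-a'|$.

An admissible $W$ is *$\varepsilon$-optimal* if its loss is within $\varepsilon$ of the minimum over admissible weights.

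Assumption 1 includes the usual symmetrically normalized adjacency matrix. It also includes the centered adjacency matrix of a dense random graph, scaled by order $n^{-1/2}$. This is the scale at which weak community signals are studied [8], and centering with rescaling is also used against oversmoothing [7]. At this scale a node sums $n$ messages of size $n^{-1/2}$ and both signs. Keeping a fraction $p$ of them gives variance of order $1/p$, which overwhelms the signal when $p\to0$.

We show that a vanishing fraction of the entries nevertheless suffices for training, and that this fraction must vanish extremely slowly. For fixed $L\ge2$ and under Assumption 1, we prove the following bounds.

| Result | Further conditions | Entries |
|---|---|---|
| Theorem 1 | none | $O\big(n^2(\log^{(L)}n)^2/\log^{(L-1)}n\big)$ |
| Theorem 1 | bounded $\sigma$ | $O\big(n^2/\log^{(L-1)}n\big)$ |
| Theorem 2 | nondecreasing nonlinear $\sigma$; squared, logistic or hinge loss; small constant $\varepsilon$ | $\Omega\big(n^2/(\log^{(L-1)}n\cdot\log^{(L)}n)\big)$ |
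| Theorem 2 | the same, with $L=2$ | $\Omega(n^2/\log n)$ |

For ReLU and tanh networks, the query complexity is thus $n^2/(\log^{(L-1)}n)^{1\pm o(1)}$. For two rounds of tanh it is $\Theta(n^2/\log n)$. In particular, no algorithm with $O(n^{2-\delta})$ queries can handle this class, for any $\delta>0$.

**Notation:** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $Z_j$ for row $j$ of $Z$. For an array $Z$ with $k$ rows, $\mathrm{rms}(Z)=\|Z\|_F/\sqrt k$. The all-ones matrix is $J$, and $\alpha$ denotes a multi-index. The parameters $L,d,R,C_\ell,\sigma,\varepsilon$ are fixed, and $n$ is sufficiently large. The constants $c,C>0$ do not depend on $n$ and may change between lines.

**Related Work:** Appendix A discusses earlier results and the origins of our tools.

## 2 Motivation: Passing Sampling Noise Through a Nonlinearity

Suppose that we see $z+g$, where $g\sim N(0,s)$. Then $e^{\omega^2s/2}e^{i\omega(z+g)}$ is an unbiased estimate of $e^{i\omega z}$, with variance $e^{\omega^2s}-1$. Thus a band-limited nonlinearity can be debiased at the price of exponentiating the variance.

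This suggests where the iterated logarithm comes from. Sampling nodes at rate $p$ creates variance $1/p$ in the second round. Each of the $L-1$ remaining nonlinearities exponentiates it, and the average in (2) divides it by $n$. Errors at different nodes are dependent, however, and we need a quantity that tracks them jointly.

**Definition 1.** For a smooth function $f$, a point $x$ and $s\ge0$, let

$$\|f\|_{x,s}^2=\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}\big(\partial^\alpha f(x)\big)^2 .$$

We call $f$ *tame* if, for some $K$, it satisfies $|\partial^\alpha f|\le K^{|\alpha|}$ everywhere for all $\alpha\ne0$.

This is the Bargmann–Fock norm [9] centered at $x$. Tame functions equal their Taylor series.

Fix $\tau\in(0,1]$ and put $\omega=6/\tau$. We use $\zeta$ for noise whose coordinates are independent, with density proportional to $(\sin(x/\tau)/x)^6$. Each coordinate has fourth moment $O(\tau^4)$, and its characteristic function is supported in $[-\omega,\omega]$.

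**Proposition 1.**

1. For a linear map $B$, we have $\|f\circ B\|_{x,s}\le\|f\|_{Bx,\,s\|B\|^2}$.
2. If $f$ is tame, $s>0$ and $\|x'-x\|^2\le s$, then $|f(x')-f(x)|^2\le 2s^{-1}\|x'-x\|^2\big(\|f\|_{x,s}^2-f(x)^2\big)$.
3. If $g:\mathbb R^d\to\mathbb R$ is bounded and measurable, then $\bar g(z)=\mathbb E g(z+\zeta)$ is tame, and $\|\bar g\|_{z,s}^2\le e^{d\omega^2s}\sup|g|^2$.

Now consider one node with a continuous activation $\bar\sigma:\mathbb R^d\to\mathbb R^d$, which is observed when $I\sim\mathrm{Bern}(q)$ equals one. Define the random linear operator

$$(\mathcal Ef)(z)=\Big(1-\frac Iq\Big)f(0)+\frac Iq\,\mathbb E_\zeta f\big(\bar\sigma(z+\zeta)\big). \tag{3}$$

It preserves constants, and it sets the node's output to zero when the node is unobserved.

**Lemma 1.** Suppose that the range of $\bar\sigma$ has diameter at most $D$, and that either $q=1$ or $\sup\|\bar\sigma\|^2\le qD^2$. Let $S=20D^2e^{d\omega^2s}$. Then every tame $f$ satisfies

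$$\mathbb E_I\|\mathcal Ef\|_{z,s}^2\le\mathbb E_\zeta\|f\|^2_{\bar\sigma(z+\zeta),\,S}.$$

The leading constant is exactly one, so the lemma can be applied to all $n$ nodes without loss.

## 3 Training a Nonlinear GCN via Node Subsampling

We estimate $\mathcal L(W)$ for each $W$ in a finite net and return the minimizer. Fix $W$ and a sampling rate $p=o(1)$, to be specified in (5). For each layer $t$ and node $j$, we construct a bounded surrogate activation $\sigma_{t,j}$ and a sampling probability $q_{t,j}$.

### 3.1 First Stage: Sampling the First Hidden Layer

Reading row $j$ of $P$ gives $z_j=P_jX$, and hence $H^{(1)}_j$, exactly. We let $\sigma_{1,j}$ be a constant function with value $a_j$. If $\sigma$ is bounded, we take $a_j=H_j^{(1)}$ and sample each node independently with probability $q_{1,j}=p$.

If $\sigma$ is unbounded, nodes with large features must be sampled more often. The subroutine $\mathrm{Test}(j,q)$ keeps each entry of row $j$ with probability $q$ and computes $\|q^{-1}\sum_{k\text{ kept}}P_{jk}X_k\|$. It repeats this $\lceil C\log(1/p)\rceil$ times and passes if the median is at least $4\sqrt{d/q}$.

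**Algorithm 1** SampleFirstLayer, for unbounded $\sigma$

1. Once, at the start, let $\mathcal H$ be the set of nodes that pass $\mathrm{Test}(j,p)$.
2. Define $a_j=0$ if $j\notin\mathcal H$ and $\|z_j\|^2>36d/p$. Otherwise define $a_j=H^{(1)}_j$.
3. For each new sample, draw independent $U_j\sim\mathrm{Unif}[0,1]$. Include $j$ if $j\in\mathcal H$ or $U_j\le p$. Otherwise include it if a fresh $\mathrm{Test}(j,p/U_j)$ passes.
4. Read the row of every included node.

Let $q_{1,j}$ be the inclusion probability given $\mathcal H$. Both $a_j$ and $q_{1,j}$ are determined by $\mathcal H$ and row $j$, so we know them for every included node.

**Lemma 2.** Under Assumption 1 there is a constant $C_0\ge1$, depending only on $d,R,\sigma$, with the following properties. For every $j$, either $q_{1,j}=1$ or $\|a_j\|^2\le C_0q_{1,j}/p$. Moreover, $\mathbb E\,\mathrm{rms}(a-H^{(1)})^2\le dR^2p$. In expectation, a sample contains $O(pn)$ nodes and the tests read $O(pn^2\log^2(1/p))$ entries.

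### 3.2 Second Stage: Extrapolating Through the Remaining Layers

Define noise levels by

$$s_1=0,\qquad s_{t+1}=20R^2D_t^2e^{d\omega^2s_t},\qquad D_1^2=\frac{C_0}p,\qquad D_t^2=\frac{4ds_t^4}{p}\ \ (t\ge2), \tag{4}$$

and set

$$p=\frac{40R^2C_0(d\omega^2+1)}{\log^{(L-1)}n}. \tag{5}$$

Suppose that layers $1,\dots,t-1$ have been constructed, and let $\Phi:\mathbb R^{n\times d}\to\mathbb R$ be tame. The procedure $\mathrm{Extrapolate}(t,\Phi)$ draws fresh independent samples in these layers. It sets $\Phi_t=\Phi$ and computes

$$\Phi_k=\Big(\bigotimes_{j=1}^n\mathcal E_{k,j}\Big)\Big[H\mapsto\Phi_{k+1}(PHW^{(k+1)})\Big],\qquad k=t-1,\dots,1.$$

Here $\mathcal E_{k,j}$ is the operator (3), built from $\sigma_{k,j}$ and $q_{k,j}$, acting on row $j$ of the argument. The function $\Phi_1$ is constant, and its value is the output. Unsampled rows of $H$ are set to zero, so the recursion uses only the sampled columns of $P$.

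We compare the output with the noisy surrogate network

$$\tilde H^{(1)}=a,\qquad \tilde Z^{(k)}=P\tilde H^{(k-1)}W^{(k)},\qquad \tilde H^{(k)}_j=\sigma_{k,j}\big(\tilde Z_j^{(k)}+\zeta_j^{(k)}\big).$$

**Lemma 3.** Conditionally on the layers constructed by Algorithm 2,

$$\mathbb E\big[\mathrm{Extrapolate}(t,\Phi)^2\big]\le\mathbb E_\zeta\|\Phi\|^2_{\tilde Z^{(t)},\,s_t}.$$

**Algorithm 2** EstimateLoss$(W)$

1. Construct the first layer as in Section 3.1.
2. For $t=2,\dots,L$:
   - Run $\mathrm{Extrapolate}(t,\cdot)$ on all $nd$ coordinate functions, using one common sample. Do this five times independently, and let $\widehat Z^{(t)}$ be the entrywise median.
   - Let $\mathrm{clip}_{t,j}$ be the projection onto $\widehat Z_j^{(t)}+[-s_t^2,s_t^2]^d$, and set $\sigma_{t,j}=\sigma\circ\mathrm{clip}_{t,j}$.
   - Set $q_{t,j}=\min\{1,\ p(1+\|\widehat Z_j^{(t)}\|^2/s_t^4)\}$.
3. Return $\widehat{\mathcal L}=\mathrm{Extrapolate}(L,\Phi)$, where $\Phi(Z)=\frac1n\sum_i\mathbb E_\zeta\,\ell_i\big(\sigma_{L,i}(Z_i+\zeta)\mathbf w\big)$.

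**Theorem 1.** Under Assumption 1, for every fixed $L\ge2$ and $\varepsilon>0$, there is an algorithm that finds $\varepsilon$-optimal weights with probability at least $0.9$ and reads

$$O\!\left(\frac{n^2(\log^{(L)}n)^2}{\log^{(L-1)}n}\right)$$

entries of $P$. If $\sigma$ is bounded, it reads only $O(n/\log^{(L-1)}n)$ rows and columns.

Appendices B–D contain the proofs for Sections 2 and 3.

**Sample complexity and run-time:** The hidden constants include the size of the net, which is exponential in the number of weights. Evaluated directly, the tensor product has exponentially many terms. Theorem 1 is therefore a statement about observations, with unrestricted computation.

## 4 A Lower Bound for Adaptive Sampling

**Assumption 2.** The activation is nondecreasing and not linear. The losses are $\ell_i(a)=\phi(y_ia)$ with $y_i\in\{-1,0,1\}$, where $0$ marks an unlabeled node. The function $\phi$ is convex and differentiable at zero, with $\phi'(0)<0$ and $\phi(a)\le\phi(0)+\phi'(0)a+Ca^2$.

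ReLU, leaky ReLU and tanh qualify, as do the squared, logistic and hinge losses.

**Theorem 2.** Fix $L\ge2$, $d$, $R$, and $\sigma,\phi$ satisfying Assumptions 1 and 2. There are $\varepsilon,c>0$ such that the following holds for all large even $n$. Any adaptive randomized algorithm that finds $\varepsilon$-optimal weights with probability at least $2/3$ on every such instance must, in the worst case, read at least

$$\frac{cn^2}{\log^{(L-1)}n\cdot\log^{(L)}n}$$

entries. For $L=2$ it must read at least $cn^2/\log n$. These bounds hold even if $P$ is promised to be a known multiple of $A-J/2$, where $A$ is the adjacency matrix of a simple undirected unweighted graph.

We hide a sign in the distribution of the last pre-activations, in a way that low-order moments cannot detect. We then hide those pre-activations in the previous layer in the same way, and repeat.

**Lemma 4.** There are $c_0,\Lambda,C>0$, depending only on $\sigma$, with the following property. For every positive multiple $r$ of 4, there are a symmetric probability measure $\mu$ on $[-\Lambda r,\Lambda r]$ and a signed measure $\nu$ such that

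$$|\nu|\le\mu/2,\qquad\int x^4d\mu\le C,\qquad\int\sigma\,d\nu\ge c_0,\qquad\int x^kd\nu=0\quad(0\le k\le r).$$

For $|\theta|\le1$, the measure $\mu+\theta\nu$ is then a probability measure that dominates $|\nu|$. Its first $r$ moments do not depend on $\theta$.

**Parameters:** Let $N=\lfloor n/(2L+2)\rfloor$. We use a small constant $\gamma$ depending only on $L$, a small constant $\eta$ chosen afterwards, and a large constant $C_1$. Put $n_0=N$ and, for $1\le t\le L$,

$$\eta_t=\eta^{2^{L-t}},\qquad\gamma_t=\gamma\sqrt{n_{t-1}/N},\qquad n_t=\lfloor\eta_t^2\gamma_t^2n_{t-1}\rfloor .$$

Every $n_t$ is $\Theta(n)$, and $\gamma_t\le\eta_1\le\eta_t$ for $t\ge2$.

For $t\ge2$, let $\bar s_t=C_1\log^{(L-t+1)}n$. Let $r_t$ be the largest multiple of 4 that is at most $\bar s_t/(16e\Lambda^2)$, and take $\mu_t,\nu_t$ from Lemma 4 with $r=r_t$. Define

$$\chi_1(\lambda)=\sqrt{2/\pi}\;\mathbb E_{g\sim N(0,1)}[g\,\sigma(\lambda g)],\qquad\chi_t(\lambda)=\int\sigma(\lambda x)\,d\nu_t(x)\quad(t\ge2).$$

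Monotonicity gives $\chi_1(\gamma)>0$. Set $\kappa=1/\min\{\chi_1(\gamma),c_0\}$ and $\beta_t=\kappa/\gamma_t$.

**Fixed blocks:** For $t\ge2$, fix an $n_t\times n_{t-1}$ matrix $B_t$ with entries $\pm n_{t-1}^{-1/2}$ such that, for an absolute constant $C$,

$$\|B_tB_t^\top-I\|\le C\sqrt{n_t/n_{t-1}},\qquad\mathrm{rms}(B_t\mathbf 1)\le C, \tag{6}$$

$$\|(B_t)_{G,S}\|^2\le\frac{Ck}{n_{t-1}}\log\frac{en_{t-1}}k\quad\text{whenever }|G|,|S|\le k\le n_{t-1}. \tag{7}$$

Independent signs satisfy these conditions with positive probability. For (6), use [12, Theorem 4.6.1] and Markov's inequality. For (7), a $k\times k$ sign matrix has norm at most $C(\sqrt k+x)$ with probability $1-2e^{-x^2}$ [12, Theorem 4.4.5]. Take $x^2=10k\log(en_{t-1}/k)$ and a union bound over $k,G,S$.

**Hidden block:** Let $\mathbf y\in\{\pm1\}^{n_L}$ have alternating signs. Draw a uniform sign $b$ and put $\theta^{(L)}=b\mathbf y$. For $t=L,\dots,2$, draw the coordinates of $h^{(t)}$ conditionally independently, and set

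$$h_v^{(t)}\sim\mu_t+\theta_v^{(t)}\nu_t,\qquad u^{(t-1)}=\beta_tB_t^\top h^{(t)},\qquad\theta^{(t-1)}=\sin u^{(t-1)}. \tag{8}$$

Finally, with independent standard Gaussians $g_{jk}$, define the $n_1\times N$ matrix

$$(B_1)_{jk}=N^{-1/2}\operatorname{sgn}\big(u_j^{(1)}/\sqrt N+g_{jk}\big). \tag{9}$$

**The graph:** Take disjoint sets $V_0,\dots,V_L\subseteq\{1,\dots,n/2\}$ of sizes $n_0,\dots,n_L$. Let $M$ be the symmetric matrix with blocks $\sqrt{n_{t-1}}B_t$ on $V_t\times V_{t-1}$, their transposes, and zeros elsewhere. Fix a symmetric matrix $M'$ with entries $\pm1$ wherever $M$ is zero, zeros elsewhere, diagonal $-1$, and norm $O(\sqrt n)$. Random signs provide one. Define

$$2A-J=M\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+M'\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad P=\frac\gamma{\sqrt N}\Big(A-\frac J2\Big).$$

Then $A$ is symmetric, has entries in $\{0,1\}$, and has zero diagonal. Each index represents two twin nodes, to which we give equal features and labels. On vectors that agree on twins, $P$ acts as $\gamma M/\sqrt N$, so we identify twins from now on.

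The first feature is the indicator of $V_0$, and the other features are zero. The labels are $\mathbf y$ on $V_L$ and zero elsewhere. Only $B_1$ is unknown to the learner.

The next two lemmas show that the network recovers $b$, while the learner cannot.

**Lemma 5.** There are a deterministic function $\Gamma(W)$ and a constant $C$ independent of $\eta$ such that, with probability at least $0.95$, we have $\|P\|\le1$ and, for all admissible $W$,

$$\Big|\frac1{n_L}\sum_{v\in V_L}y_v[H^{(L)}\mathbf w]_v-b\,\Gamma(W)\Big|\le C\eta,\qquad\frac1{n_L}\sum_{v\in V_L}[H^{(L)}\mathbf w]_v^2\le C\|\mathbf w\|^2 .$$

For some admissible hidden weights, $\Gamma(W)=\chi_L(1)w_1$ for every $\mathbf w$.

**Lemma 6.** If an algorithm uses fewer queries than the bound in Theorem 2, its output $\widehat W$ satisfies $\Pr[b\,\Gamma(\widehat W)>0]\le\frac12+o(1)$.

Appendices E–H prove Lemmas 4–6 and Theorem 2.

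## 5 Concluding Remarks

For norm-bounded GCNs of fixed width and depth $L\ge2$, with the usual nonlinear activations and losses, we located the worst-case query complexity of training to small constant accuracy at $n^2/(\log^{(L-1)}n)^{1\pm o(1)}$. One mechanism drives both bounds. An estimator can pass through a nonlinear layer by exponentiating its noise level, and on suitable graphs this loss is unavoidable.

## 6 Discussion and Future Work

The lower bound relies on cancellation. It does not apply to nonnegative mean aggregation, and it is a worst-case statement that does not predict behavior on typical data. It does show that a polynomial saving requires more than bounds on spectral norms.

Three questions remain. The first is whether the factors of $\log^{(L)}n$ can be removed, as they are for two rounds with a bounded activation. The second is whether the loss can be estimated with this many queries in polynomial time. The third is the optimal dependence on the width and accuracy.

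## A Related Work

**Sampling on GCNs:** The query model comes from [1], as does the plan of using a rough estimate of the aggregated features to set sampling probabilities. Sampling separate node sets in each layer appears in [4]. Li et al. [5] analyze sampled training of GCNs with up to three layers. Their guarantees involve an effective adjacency matrix and its largest absolute row sum. Szegedy [6] shows that Lipschitz networks of bounded complexity, with bounded incoming $\ell_1$ norms, can be evaluated from boundedly many input samples. Under Assumption 1, absolute row sums can be as large as $\sqrt n$. We know of no earlier $o(n^2)$ upper bound or $n^{2-o(1)}$ lower bound for training nonlinear networks in this class.

**Estimating functionals:** A gain of one logarithm is familiar for nonsmooth functionals [13, 14], symmetric properties of distributions [15], and profiles of subsampled populations [16]. Our use of moment-matching priors follows this literature. The operator (3) is an extrapolation in the spirit of [17], and a related inclusion–exclusion identity removes the bias of dropout in [18]. Our contribution is to carry such arguments through repeated nonlinearities separated by dense linear maps, for both the upper and the lower bound.

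**Other tools:** Algorithm 1 is a form of precision sampling [11]. The first two parts of Proposition 1 are standard facts about Fock space [9]. Bounding a decision tree one degree at a time, as in Appendix G, is familiar from Fourier-analytic query lower bounds such as [19].

## B Proofs of Proposition 1 and Lemma 1

**Proposition 1.** The terms with $|\alpha|=m$ sum to $s^m\|\nabla^mf(x)\|_F^2/m!$. Composing with $B$ applies $(B^\top)^{\otimes m}$ to the derivative tensor, which proves part 1.

For part 2, apply Cauchy–Schwarz to the Taylor series:

$$|f(x')-f(x)|^2\le\big(e^{\|x'-x\|^2/s}-1\big)\big(\|f\|_{x,s}^2-f(x)^2\big).$$

Then use $e^y-1\le2y$ on $[0,1]$.

For part 3, $\bar g$ is bounded by $\sup|g|$ and has spectrum in $[-\omega,\omega]^d$. Bernstein's inequality [10, Chapter 11] gives $|\partial^\alpha\bar g|\le\omega^{|\alpha|}\sup|g|$. Summing over $\alpha$ finishes the proof. ∎

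Subtracting a constant $c$ changes only the term $\alpha=0$. Part 3 therefore also gives

$$\|\bar g\|_{z,s}^2\le\bar g(z)^2+e^{d\omega^2s}\sup|g-c|^2\qquad\text{for every }c\in\mathbb R. \tag{10}$$

**Lemma 1.** Put $g=f\circ\bar\sigma$. Taking the mean and variance of $I/q$ gives

$$\mathbb E_I\|\mathcal Ef\|_{z,s}^2=\|\bar g\|_{z,s}^2+\frac{1-q}q\|\bar g-f(0)\|_{z,s}^2 .$$

Let $a=\bar\sigma(z+\zeta)$ and $V=\mathbb E[\|f\|_{a,S}^2-f(a)^2]$. Choose $a_0$ in the range of $\bar\sigma$ with $\|f\|_{a_0,S}^2-f(a_0)^2\le V$. Proposition 1(2) gives $\sup|g-f(a_0)|^2\le2D^2V/S$. By (10) and Jensen's inequality, the first term above is at most $\mathbb Ef(a)^2+V/10$.

If $q=1$, the second term vanishes. Otherwise every point of the range lies within $\min\{D,2\sqrt qD\}$ of $a_0$, and the origin lies within $\sqrt qD$ of $a_0$. Applying Proposition 1(2) twice gives $\sup|g-f(0)|^2\le18qD^2V/S$. By Proposition 1(3), the second term is at most $9V/10$. The sum is at most $\mathbb Ef(a)^2+V=\mathbb E\|f\|_{a,S}^2$. ∎

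## C Proofs of Lemmas 2 and 3

**Lemma 2.** For bounded $\sigma$, take $C_0=\max\{1,d\sup\sigma^2\}$. Now consider Algorithm 1. Assumption 1 gives $\sum_j\|z_j\|^2\le nd$ and $\|H_j^{(1)}\|\le R\|z_j\|$.

One repetition of $\mathrm{Test}(j,q)$ estimates $z_j$ with mean squared error at most $d\|P_j\|^2/q\le d/q$. By Chebyshev's inequality and a Chernoff bound, the median is within $2\sqrt{d/q}$ of $\|z_j\|$ with probability at least $1-p$. The test therefore passes with probability at least $1-p$ if $\|z_j\|^2\ge36d/q$, and at most $p$ if $\|z_j\|^2<4d/q$.

It follows that each $H_j^{(1)}$ is replaced by zero with probability at most $p$, which gives the error bound. It also follows that $\mathbb E|\mathcal H|\le2pn$, and that $q_{1,j}\le2p+p\|z_j\|^2/(4d)$ for $j\notin\mathcal H$. This bounds the sample size.

Suppose that $j\notin\mathcal H$ and $a_j\ne0$, and put $x=p\|z_j\|^2/(36d)\le1$. Given $U_j\le x$, the node is included with probability at least $1/2$. Hence $q_{1,j}\ge x/2$ and $\|a_j\|^2\le72dR^2q_{1,j}/p$.

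Finally, the expected cost of the tests is $O(n^2\log(1/p))\big(p+\int_p^1(p/u)\,du\big)$. ∎

**Lemma 3.** We first check the hypotheses of Lemma 1 with $D=D_k$. For $k=1$ they follow from Lemma 2. For $k\ge2$, the squared diameter of the range of $\sigma_{k,j}$ is at most $4ds_k^4\le D_k^2$. If $q_{k,j}<1$, then

$$\sup\|\sigma_{k,j}\|^2\le2\|\widehat Z_j^{(k)}\|^2+2ds_k^4\le q_{k,j}D_k^2 .$$

Allow a separate scale for each row in Definition 1. The squared norm is then a nonnegative weighted sum, over derivatives in the other rows, of squared norms in row $j$. The operator $\mathcal E_{k,j}$ commutes with these derivatives and preserves tameness. Since the sampling indicators are independent, we can apply Lemma 1 to one row at a time.

The map $H\mapsto PHW^{(k+1)}$ has norm at most $R$. Proposition 1(1) and (4) now give, for every $Z$ and conditionally on $\Phi_{k+1}$,

$$\mathbb E\|\Phi_k\|_{Z,s_k}^2\le\mathbb E_\zeta\|\Phi_{k+1}\|^2_{P\sigma_k(Z+\zeta)W^{(k+1)},\ s_{k+1}},$$

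where $\sigma_k$ applies $\sigma_{k,j}$ to row $j$. Chain these inequalities for $k=1,\dots,t-1$. ∎

## D Proof of Theorem 1

In Steps 2 and 3, the constants $C$ do not depend on $\tau$.

**Step 1: noise levels.** Put $\varrho=d\omega^2+1$. For $t\ge2$ we have $s_t\ge1/p\to\infty$, so (4) gives $s_{t+1}\le e^{\varrho s_t}$. Also $s_2=\log^{(L-1)}n/(2\varrho)$. By induction, $s_t\le\log^{(L-t+1)}n/(2\varrho)$. In particular,

$$s_L\le\log n,\qquad e^{d\omega^2s_L}\le\sqrt n. \tag{11}$$

**Step 2: clipping error.** Let $\Delta_1=\mathrm{rms}(a-H^{(1)})$. For $t\ge2$, let $\Delta_t=\mathrm{rms}(Z^{(t)}-\mathrm{clip}_tZ^{(t)})$. Since clipping and $\sigma$ are 1-Lipschitz, induction gives

$$\mathrm{rms}(\tilde H^{(t)}-H^{(t)})\le C\sum_{k=1}^t\Delta_k+C\sum_{k=2}^t\mathrm{rms}(\zeta^{(k)}). \tag{12}$$

Condition on the layers before $t$ and fix a coordinate $(j,i)$. Put $e^2=\mathbb E_\zeta(\tilde Z^{(t)}_{ji}-Z^{(t)}_{ji})^2$. Extrapolation preserves constants, so we may apply Lemma 3 to the coordinate function minus $Z^{(t)}_{ji}$. Each of the five estimates has mean squared error at most $v=s_t+e^2$.

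The error $\mathcal R$ of their median satisfies $\Pr[|\mathcal R|>x]\le10(v/x^2)^3$, and hence $\mathbb E\mathcal R^4\le Cv^2$. Treating the cases $e^2\ge s_t$ and $e^2<s_t$ separately, we obtain

$$\mathbb E(|\mathcal R|-s_t^2)_+^2\le C\min\{v,\ v^2/s_t^4\}\le C(e^2+s_t^{-2}).$$

The left side is the mean squared clipping error of this coordinate. Summing over coordinates and using (12) gives

$$\mathbb E\Delta_t^2\le C\Big(\tau^2+\sum_{k<t}\mathbb E\Delta_k^2\Big)+o(1).$$

With Lemma 2, this yields $\mathbb E\Delta_t^2\le C\tau^2+o(1)$ for all $t$. The bound $\mathbb E\mathcal R^2\le Cv$ also gives

$$\mathbb E\|\widehat Z^{(t)}\|_F^2\le Cs_tn,\qquad\mathbb E\sum_jq_{t,j}\le2pn. \tag{13}$$

**Step 3: the loss.** Condition on all constructed layers, and apply Lemma 3 to $\Phi-\mathcal L(W)$, with $\Phi$ from the last line of Algorithm 2. The function $z\mapsto\ell_i(\sigma_{L,i}(z)\mathbf w)$ has oscillation at most $Cs_L^2(s_L^2+\|\widehat Z_i^{(L)}\|)$. Derivatives of $\Phi$ involving two different rows vanish. By (10) and (11),

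$$\mathbb E\big(\widehat{\mathcal L}-\mathcal L(W)\big)^2\le\mathbb E_\zeta\big(\Phi(\tilde Z^{(L)})-\mathcal L(W)\big)^2+\frac C{n^{3/2}}\sum_is_L^4\big(s_L^4+\|\widehat Z_i^{(L)}\|^2\big).$$

By Assumption 1, (12) and the fourth moment of $\zeta$, the first term is at most $C(x^2+x^4)$, where $x=\tau+\sum_t\Delta_t$. The second term has expectation $o(1)$ by (11) and (13). Since $\min\{1,C(x^2+x^4)\}\le C'x^2$, removing the conditioning gives

$$\mathbb E\min\big\{1,(\widehat{\mathcal L}-\mathcal L(W))^2\big\}\le C\tau^2+o(1). \tag{14}$$

**Step 4: training.** Assume $\varepsilon\le1$. Under Assumption 1, $\mathcal L$ is Lipschitz in $W$, with a constant independent of $n$ and $P$. There is therefore a fixed finite net whose best point is $\varepsilon/3$-optimal. Choose the constant $\tau$ small enough. By (14), Markov's inequality and a union bound, every loss on the net is then estimated within $\varepsilon/3$ with probability at least $0.95$. On this event, the estimated minimizer is $\varepsilon$-optimal.

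The algorithm draws a constant number of samples. By Lemma 2 and (13), it reads $O(pn)$ rows and columns in expectation. For unbounded $\sigma$ it reads $O(pn^2\log^2(1/p))$ further entries. Stopping at twenty times this bound on the expected cost adds at most $0.05$ to the failure probability. Substituting (5) completes the proof. ∎

## E Proof of Lemma 4

A nonlinear Lipschitz function is not a polynomial. There are thus distinct points $x_1,\dots,x_6$ with a nonzero divided difference

$$\rho=\sum_i\frac{\sigma(x_i)}{Q_0'(x_i)},\qquad Q_0(x)=\prod_i(x-x_i).$$

Consider the rescaled Chebyshev polynomial $\mathcal T(x)=\cos\big(r\arcsin(x/(\Lambda r))\big)$, of degree $r$. Its roots are $\pm\Lambda r\sin((2k-1)\pi/(2r))$ for $1\le k\le r/2$. The $k$th pair has absolute value at least $\Lambda(2k-1)$, and $|\mathcal T'|\ge1/\Lambda$ at every root.

For large $\Lambda$, the product $Q_0\mathcal T$ has $r+6$ distinct roots. Let $\nu_0$ put mass $1/(Q_0\mathcal T)'(x)$ at each root $x$. This is a divided difference, so it annihilates polynomials of degree at most $r+4$.

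As $\Lambda\to\infty$, we have $\mathcal T(x_i)\to1$ uniformly in $r$. A root $x$ of $\mathcal T$ has absolute mass at most $64\Lambda|x|^{-6}$. These roots therefore contribute $O(1/\Lambda)$ in total to $\int(1+x^4)\,d|\nu_0|$. Hence $\int\sigma\,d\nu_0\to\rho$, uniformly in $r$.

Fix a large $\Lambda$. The total mass $\|\nu_0\|$ and the integral $\int(1+x^4)\,d|\nu_0|$ are then bounded above and below by positive constants. Take $\mu$ to be the symmetrization of $|\nu_0|/\|\nu_0\|$, and take $\nu=\operatorname{sgn}(\rho)\nu_0/(4\|\nu_0\|)$. ∎

## F Proof of Lemma 5

Constants in this appendix do not depend on $\eta$.

**Moments and norm.** Given the layers above it, $h^{(t)}$ has independent centered coordinates with bounded fourth moments, for $t\ge2$. By (8),

$$\mathbb E\big(u_v^{(t-1)}\big)^4\le C\beta_t^4(n_t/n_{t-1})^2\le C\eta_t^4. \tag{15}$$

Given $u^{(1)}$, the entries of $\sqrt NB_1$ are independent. Their mean matrix has constant rows and norm at most $\|u^{(1)}\|$. By [12, Theorem 4.4.5] and (15), for small $\eta$ the norm $\|B_1\|$ is at most an absolute constant with probability $0.99$. Since $\|P\|=\gamma\max\{\|M\|,\|M'\|\}/\sqrt N$, a choice of $\gamma$ depending only on $L$ ensures $\|P\|\le1$ on this event.

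**The first layer.** Because $\sigma(0)=0$, the matrix $H^{(t)}$ vanishes outside $V_0\cup\dots\cup V_t$. Write $Y_t$ for the restriction of $Z^{(t)}$ to $V_t$. Then

$$Y_1=B_1\mathbf 1\lambda_1^\top\quad\text{with }\lambda_1=\gamma W^{(1)\top}\mathbf e_1,\qquad Y_t=\gamma_tB_t\,\sigma(Y_{t-1})W^{(t)}\quad(t\ge2).$$

Given $u=u_j^{(1)}$, the difference between $(B_1\mathbf 1)_j$ and $N^{-1/2}\sum_k\operatorname{sgn}g_{jk}$ has mean $\sqrt{2/\pi}\,u+O(u^2/\sqrt N)$ and variance $O(|u|/\sqrt N)$. By the central limit theorem and convergence of second moments, the latter sum can be coupled to a standard Gaussian $\bar g_j$ with $L^2$ error $o(1)$. We take the $\bar g_j$ independent of one another and of the variables in (8). With $h^{(1)}=\sqrt{2/\pi}\,u^{(1)}+\bar g$, we obtain $\mathbb E\,\mathrm{rms}(B_1\mathbf 1-h^{(1)})=o(1)$.

**Later layers.** Define $\lambda_t=\kappa W^{(t)\top}\chi_{t-1}(\lambda_{t-1})$, with $\chi_{t-1}$ applied entrywise. These vectors are deterministic and bounded by $C$. We claim that

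$$e_t:=\mathbb E\sup_W\mathrm{rms}\big(Y_t-h^{(t)}\lambda_t^\top\big)\le C\eta_t. \tag{16}$$

We have just shown that $e_1=o(1)$. For $t\ge2$, write $h=h^{(t-1)}$ and $u=u^{(t-1)}$. For scalars $|\lambda|\le C$, we can decompose

$$\sigma(\lambda h)=m(\lambda)\mathbf 1+\chi_{t-1}(\lambda)u+\rho(\lambda)+\xi(\lambda). \tag{17}$$

Here $|m(\lambda)|\le C$, $|\rho_v(\lambda)|\le Cu_v^2$, and $\xi(\lambda)$ is $\sigma(\lambda h)$ minus its conditional mean given the higher layers. For $t\ge3$ this follows from $|\sin u-u|\le u^2$. For $t=2$ it follows from Taylor's theorem: the function $x\mapsto\mathbb E\sigma(\lambda(x+g))$ has derivative $\mathbb E[g\sigma(\lambda g)]$ at zero, and second derivative bounded by $|\lambda|$.

We apply $\gamma_tB_t$ to each term of (17). This matrix multiplies rms norms by at most $C\gamma_t\sqrt{n_{t-1}/n_t}\le C/\eta_t$.

- The constant term contributes at most $C\gamma_t\le C\eta_t$, by (6).
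- We have $\gamma_tB_tu=\kappa B_tB_t^\top h^{(t)}$. By (6), this differs from $\kappa h^{(t)}$ by at most $C\eta_t$ in expected rms norm.
- The term $\rho$ contributes at most $(C/\eta_t)\eta_t^2$ in expectation, uniformly in $\lambda$, by (15).
- We have $\xi(\lambda)=\int_0^\lambda\xi'(x)\,dx$. For fixed $x$, the coordinates of $\xi'(x)$ are conditionally independent and centered, with second moments at most $\mathbb Eh_v^2\le C$. The rows of $B_t$ are unit vectors, so $\mathbb E\,\mathrm{rms}(B_t\xi'(x))\le C$. Integrating gives $\mathbb E\sup_\lambda\mathrm{rms}(\gamma_tB_t\xi(\lambda))\le C\eta_t$.

Thus $e_t\le Ce_{t-1}/\eta_t+C\eta_t$. Since $\eta_{t-1}=\eta_t^2$, this proves (16).

**The readout.** Let $\Gamma(W)=\langle\chi_L(\lambda_L),\mathbf w\rangle$. Given $b$, the average $n_L^{-1}\sum_vy_v\sigma(\lambda h_v^{(L)})$ has mean $b\chi_L(\lambda)+O(1/n_L)$. The integration argument above bounds its expected fluctuation, uniformly in $|\lambda|\le C$, by $O(n_L^{-1/2})$. Both inequalities of the lemma now follow from (16), the bound $\mathbb E\,\mathrm{rms}(h^{(L)})\le C$, and Markov's inequality.

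Finally, take $W^{(1)}=\mathbf e_1\mathbf e_1^\top$, $W^{(2)}=\mathbf e_1\mathbf e_1^\top/(\kappa\chi_1(\gamma))$, and $W^{(t)}=\mathbf e_1\mathbf e_1^\top/(\kappa\chi_{t-1}(1))$ for $t\ge3$. These matrices have norm at most one. They give $\lambda_t=\mathbf e_1$ for all $t\ge2$, and so $\Gamma(W)=\chi_L(1)w_1$. ∎

## G Proof of Lemma 6

Constants may now depend on $\eta$. Fix the algorithm's coins and stop it at its budget $Q$ on every input. It is then a decision tree of depth at most $Q$ on the signs in (9), and we may assume that it never repeats a query. Say that it *accepts* if $\Gamma(\widehat W)>0$.

For $2\le t\le L$ and any $h\in\mathbb R^{n_t}$, let $F_t(h)$ be the acceptance probability when (8)–(9) is run from $h^{(t)}=h$. Let $f_t(\theta)$ be the mean of $F_t$ under $\bigotimes_v(\mu_t+\theta_v\nu_t)$. Then $f_t$ is multilinear, and

$$F_{t+1}(h)=f_t\big(\sin(\beta_{t+1}B_{t+1}^\top h)\big).$$

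Put $m_t=\lceil\log^4n\rceil^{L-t+1}$, and write $\partial_U=\prod_{v\in U}\partial_v$. We prove the following two statements alternately.

**$(\mathrm A_t)$** For all $h$, all $G\subseteq V_t$ with $|G|\le n_t/\bar s_t^2$, and all $1\le m\le m_t$,

$$\sum_{|\alpha|=m,\ \operatorname{supp}\alpha\subseteq G}\frac{(\partial^\alpha F_t(h))^2}{\alpha!}\le\bar s_t^{-m}.$$

**$(\mathrm M_t)$** For all $\theta\in[-1,1]^{n_t}$ and all $1\le k\le m_{t+1}$,

$$\sum_{|U|=k}(\partial_Uf_t(\theta))^2\le2^{-r_tk/2}.$$

We will use one elementary fact twice. If $s\ge1$ and $k$ are at most polylogarithmic in $n$, then a uniform subset of $V_t$ of size $\lfloor n_t/s^2\rfloor$ contains a given $k$-set with probability

$$\pi_k\ge(2s^2)^{-k}. \tag{18}$$

**Step 1: $(\mathrm A_2)$ holds if $Q\le cn^2/(\bar s_2\log\bar s_2)$.**

Write $s=\bar s_2$, and fix $h$ and $G$. A query $e=(j,k)$ returns the sign of $\langle a_e,h\rangle+g_e$, where $a_e=\beta_2B_2\mathbf e_j/\sqrt N$. Let $\mathcal Q$ be any set of at most $Q$ queries, and let $x_j\in[0,1]$ be the fraction of row $j$ that it contains. Then

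$$\sum_{e\in\mathcal Q}a_{e,G}a_{e,G}^\top=\beta_2^2\sum_jx_j(B_2)_{G,j}(B_2)_{G,j}^\top,\qquad\sum_jx_j\le Q/N. \tag{19}$$

The vector $(x_j)$ is a convex combination of indicators of sets of size at most $\lceil Q/N\rceil$. By (7), the matrix in (19) has norm at most $1/(2s)$ when $c$ is small.

For $z\in\mathbb R^G$, we can therefore define a Gaussian law $\mathcal N_{z,\mathcal Q}$ on $\mathbb R^{\mathcal Q}$ with

$$\text{means }\ \langle a_e,h\rangle+\langle a_{e,G},z\rangle,\qquad\text{covariances }\ \mathbf 1_{e=e'}-s\langle a_{e,G},a_{e',G}\rangle .$$

These laws are consistent under taking marginals. Give each leaf of the tree the probability of its sign pattern under $\mathcal N_{z,\mathcal Q}$, where $\mathcal Q$ is the leaf's query set. Consistency, applied from the leaves to the root, shows that these weights sum to one. The total weight $\tilde F(z)$ of the accepting leaves thus lies in $[0,1]$.

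Adding $\sqrt s\,g$ to $z$, for a standard Gaussian vector $g$, and averaging restores the identity covariance at every leaf. Hence $F_2(h+z)=\mathbb E\tilde F(z+\sqrt s\,g)$. Differentiating gives

$$\partial^\alpha F_2(h)=s^{-|\alpha|/2}\,\mathbb E\big[\tilde F(\sqrt s\,g)\mathrm{He}_\alpha(g)\big],$$

where $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are the orthonormal Hermite polynomials. Bessel's inequality proves $(\mathrm A_2)$.

**Step 2: $(\mathrm A_t)$ implies $(\mathrm M_t)$.**

Write $s=\bar s_t$, $r=r_t$ and $T=\Lambda r=O(\log n)$. For $h\in[-T,T]^{n_t}$ and $|U|=k\le m_{t+1}$, define

$$c_U(h)=\int F_t(h'_U,h_{U^c})\,d\nu_t^{\otimes U}(h'_U).$$

The derivative $\partial_Uf_t(\theta)$ is the mean of $c_U(h)$ under $\bigotimes_v(\mu_t+\theta_v\nu_t)$. By Jensen's inequality, it suffices to bound $\sum_Uc_U(h)^2$ for each $h$. Split $c_U=c_U'+c_U''$, where $c_U'$ comes from the Taylor polynomial of $F_t$ at $h$ of total degree $m_t$, and $c_U''$ comes from the remainder.

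*The Taylor polynomial.* The integral $\int(x-h_v)^jd\nu_t(x)$ vanishes for $j\le r$, and it is at most $(2T)^j$ in absolute value for every $j$. Our choice of $r$ gives

$$\sum_{j>r}\frac{(2T)^{2j}}{j!\,(s/2)^j}\le\sum_{j>r}\Big(\frac{8e\Lambda^2r}s\Big)^j\le2^{-r}.$$

By Cauchy–Schwarz,

$$(c_U')^2\le2^{-rk}\sum_{\operatorname{supp}\alpha=U,\ |\alpha|\le m_t}\frac{(s/2)^{|\alpha|}}{\alpha!}\big(\partial^\alpha F_t(h)\big)^2 .$$

For every $G$ allowed in $(\mathrm A_t)$, it follows that

$$\sum_{U\subseteq G,\ |U|=k}(c_U')^2\le2^{-rk}\sum_{m\ge1}2^{-m}=2^{-rk}. \tag{20}$$

Averaging over $G$ and using (18), we get $\sum_{|U|=k}(c_U')^2\le(2s^22^{-r})^k$.

*The remainder.* Let $h'\in[-T,T]^{n_t}$ agree with $h$ outside $U$, and put $\Delta=\beta_tB_t^\top(h'-h)$. Then $\|\Delta\|^2\le Ck\log^2n$ and $\|\Delta\|_\infty\le Ck\log n/\sqrt n\le1/2$. We claim that the entire function $z\mapsto F_t(h+z(h'-h))$ is bounded by $e^{C\|\Delta\|^2}$ on the complex disk $|z|\le2$.

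For $t=2$, the Gaussian vector in (9) is shifted by $z$ times a vector of norm $\|\Delta\|$. The shifted density has $L^1$ norm at most $e^{|z|^2\|\Delta\|^2/2}$, which gives the claim.

For $t\ge3$, let $\theta=\sin(\beta_tB_t^\top h)$ and $\psi_v=d\nu_{t-1}/d(\mu_{t-1}+\theta_v\nu_{t-1})$. The $\psi_v$ are independent, centered and bounded by one. For complex $\delta$, Cauchy–Schwarz gives

$$|f_{t-1}(\theta+\delta)|^2=\Big|\mathbb E\Big[F_{t-1}\prod_v(1+\delta_v\psi_v)\Big]\Big|^2\le\prod_v(1+|\delta_v|^2).$$

The claim follows because $|\sin(u+z\Delta_v)-\sin u|\le2|z\Delta_v|$ for real $u$.

Cauchy's estimate now gives $|c_U''|\le2^{-m_t}e^{Ck\log^2n}$. There are at most $n^k$ sets $U$, and $m_t\ge k\log^4n$, so $\sum_U(c_U'')^2\le2^{-rk}$. Since $r=\Theta(s)\to\infty$,

$$\sum_{|U|=k}c_U^2\le2(2s^22^{-r})^k+2\cdot2^{-rk}\le2^{-rk/2}.$$

**Step 3: $(\mathrm M_t)$ implies $(\mathrm A_{t+1})$.**

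Write $s=\bar s_{t+1}$, $B=\beta_{t+1}B_{t+1}$, $u=B^\top h$ and $\theta=\sin u$. Let $\varphi_v(x)=\sin(u_v+x)-\sin u_v$. For $z$ supported on $G$, multilinearity gives

$$F_{t+1}(h+z)=\sum_{k\ge0}\Pi_k(z),\qquad\Pi_k(z)=\sum_{|U|=k}\partial_Uf_t(\theta)\prod_{v\in U}\varphi_v\big((B^\top z)_v\big).$$

Fix $1\le k\le m_{t+1}$. Let $S$ be a uniform subset of $V_t$ of size $\lfloor n_t/s^2\rfloor$, and let $\Pi_{k,S}$ retain the terms with $U\subseteq S$. Then $\Pi_k=\pi_k^{-1}\mathbb E_S\Pi_{k,S}$. By (7),

$$\|B_{G,S}\|^2\le Cs^{-2}\log s\le\frac1{2s}.$$

Because $\varphi_v(0)=0$, the products $\prod_{v\in U}\varphi_v(x_v)$ for distinct $U$ have no monomial in common. Also $\|\varphi_v\|_{0,1/2}^2\le e^{1/2}-1\le1$. Proposition 1(1) therefore gives

$$\|\Pi_{k,S}\|_{0,s}^2\le\sum_{U\subseteq S,\ |U|=k}(\partial_Uf_t(\theta))^2 .$$

By Jensen's inequality, (18) and $(\mathrm M_t)$,

$$\|\Pi_k\|_{0,s}^2\le\pi_k^{-1}\sum_{|U|=k}(\partial_Uf_t(\theta))^2\le\big(2s^22^{-r_t/2}\big)^k\le4^{-k}.$$

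The last inequality holds for large $C_1$, since then $2^{r_t/2}\ge(\log^{(L-t)}n)^3$, whereas $s=C_1\log^{(L-t)}n$.

Each $\Pi_k$ vanishes to order $k$ at zero. The Taylor coefficients of $F_{t+1}(h+z)$ of degrees $1,\dots,m_{t+1}$ thus agree with those of $\sum_{k=1}^{m_{t+1}}\Pi_k$. This sum has norm at most $\sum_{k\ge1}2^{-k}=1$, which proves $(\mathrm A_{t+1})$.

**Conclusion.** By $(\mathrm M_L)$, and for large $C_1$,

$$|f_L(\mathbf y)-f_L(-\mathbf y)|\le2n\,2^{-r_L/4}=o(1).$$

Hence $\Pr[b\,\Gamma(\widehat W)>0]\le\frac12f_L(\mathbf y)+\frac12(1-f_L(-\mathbf y))=\frac12+o(1)$. Since $\bar s_2=C_1\log^{(L-1)}n$, the budget in Step 1 is the general bound of Theorem 2.

For $L=2$, only first derivatives are needed, so we can take $G=\{v\}$. The matrix (19) is then a scalar of size at most $\beta_2^2Q/(Nn_1)$. Step 1 therefore applies whenever $Q\le cn^2/\bar s_2$. Inequality (20) and the remainder bound give $(\partial_vf_2)^2\le4\cdot2^{-r_2}$ for every $v$. The same conclusion follows with $Q\le cn^2/\log n$. ∎

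## H Proof of Theorem 2

Only the twins in $V_L$ are labeled, so

$$\mathcal L(W)=\phi(0)+\frac{2n_L}n\,\mathcal D(W),\qquad\mathcal D(W)=\frac1{n_L}\sum_{v\in V_L}\Big(\phi\big(y_v[H^{(L)}\mathbf w]_v\big)-\phi(0)\Big).$$

Work on the event of Lemma 5. Take the hidden weights from that lemma and $\mathbf w=bx\,\mathbf e_1$, with $x\in(0,1]$. Assumption 2 gives

$$\mathcal D(W)\le-|\phi'(0)|c_0x+Cx^2+C\eta .$$

For a small constant $x$, this is at most $-2c_1+C\eta$, where $c_1>0$ does not depend on $\eta$. On the other hand, convexity of $\phi$ gives $\mathcal D(W)\ge-C\eta$ whenever $b\,\Gamma(W)\le0$.

Choose $\eta$ so that $2C\eta\le c_1$. Then choose a constant $\varepsilon>0$ smaller than $2c_1n_L/n$ for all large $n$. On the event of Lemma 5, every $\varepsilon$-optimal $W$ satisfies $b\,\Gamma(W)>0$.

An algorithm that succeeds with probability $2/3$ on every valid instance thus has

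$$\Pr[b\,\Gamma(\widehat W)>0]\ge0.95\cdot\tfrac23>0.6 .$$

By Lemma 6, it must use at least the stated number of queries. ∎
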